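# The Adaptivity Gap of Risk-Averse Multi-Armed Bandits under Mean-Variance Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the mean-variance of observations, a player who knows all reward distributions can outperform every single-arm policy. Vakili and Zhao bounded this adaptivity gap by a quantity that, for $K$ tied arms and horizon $T$, grows as $K\log T$. We determine its worst case. If all variances are at most $\sigma^2$, the gap is at most $K(K-1)\sigma^2$ at every horizon. This constant is best possible for every $K$ and every risk tolerance, as shown by lotteries built from a Sidon set. At a given horizon, the worst case is $\Theta(\sigma^2\min\{K^2,\log T\})$. We also find the tail condition at which polynomial growth in $K$ ends. Under a bound on $\mathbb E[X^2\log_+^\alpha|X|]$ for the centered rewards, the worst case is $\Theta(K^{2-2\alpha})$ for $\alpha<1$, $\Theta(\log K)$ for $\alpha=1$, and $(2+o(1))\sigma^2\log K$ for $\alpha>1$.

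## I. Introduction

### A. Risk-Neutral MAB

In a multi-armed bandit (MAB) problem, a player selects one of $K$ arms in each of $T$ rounds and receives a fresh sample from that arm. Regret compares the player with an oracle that knows the reward distributions [2]. When the objective is the expected total reward, the oracle repeats an arm with the largest mean. It gains nothing from observing its own rewards.

### B. Risk-Averse MAB

Sani, Lazaric and Munos [3] proposed to penalize fluctuations of the rewards $X_1,\dots,X_T$ over time. In the normalization of Vakili and Zhao [1], a policy $\pi$ has cost

$$
\xi_\pi(T)=\mathbb E\Big[\sum_{t=1}^T(X_t-\overline X_T)^2-\rho\sum_{t=1}^TX_t\Big],
$$

where $\overline X_T$ is the average reward and $\rho\ge0$ is the risk tolerance.

Vakili and Zhao observed that the oracle now has a reason to adapt, since it pays to choose an arm whose mean is near the running average. The regret $R_\pi(T)$ against the oracle can therefore exceed the proxy regret $\widehat R_\pi(T)$ against the arm $*$ of smallest mean-variance. Their Theorem 1 states that

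$$
0\le R_\pi(T)-\widehat R_\pi(T)\le\min\Big\{\sigma_{\max}^2\Big(1+\sum_{i\ne*}\frac{\Gamma_{i,*}^2}{\Delta_i}\Big),\ \frac Ka\log T\Big\}.\tag{1}
$$

Here $\Gamma_{i,*}$ and $\Delta_i$ are the differences between arms $i$ and $*$ in mean and in mean-variance, and $a$ is a sub-Gaussian constant. The first bound diverges as arms with different means approach a tie. The second diverges with $T$ and requires light tails.

We ask how far (1) can be improved. Let $G$ be the amount by which the oracle outperforms the best single-arm policy. It differs from $R_\pi(T)-\widehat R_\pi(T)$ by at most $\sigma_{\max}^2$. We show that $G$ has a bound free of the $\Delta_i$, the horizon and the tail constant. The best such bound is quadratic in $K$: each pair of arms can contribute $2\sigma^2$, and all pairs can do so in one model. Table I lists the results.

| Reward class (variances at most $\sigma^2$) | Horizon | Worst-case gap |
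|---|---|---|
| No further condition | arbitrary | exactly $K(K-1)\sigma^2$ |
| No further condition | $T$ | $\Theta(\sigma^2\min\{K^2,\log T\})$ |
| Bounded $L^2\log^\alpha L$ moment, $0<\alpha<1$ | arbitrary | $\Theta(K^{2-2\alpha})$ |
| Bounded $L^2\log L$ moment | arbitrary | $\Theta(\log K)$ |
| Bounded $L^2\log^\alpha L$ moment, $\alpha>1$ | arbitrary | $(2+o(1))\sigma^2\log K$ |

*Table I. Summary of results, valid for every fixed $\rho\ge0$.*

### C. Motivating Applications

Regret bounds for this problem are usually proved against a single arm. Our upper bound turns each of them into a bound against the oracle, at an additive cost independent of $T$, even when arms are tied.

The gap also measures how far adaptive selection can depress reported volatility. Suppose that $K$ populations have a common variance $\sigma^2$. Our results with $\rho=0$ show that every adaptive sampling rule satisfies

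$$
\mathbb E\sum_{t=1}^T(X_t-\overline X_T)^2\ge\big(T-1-K(K-1)\big)\sigma^2,
$$

and that $K(K-1)$ cannot be replaced by a smaller function of $K$. This is a sharp form of Bessel's correction under adaptive sampling.

### D. Related Work

The closest result is (1). Cassel, Mannor and Zeevi [4] treated general criteria of the empirical distribution. They gave conditions under which a single arm is optimal in the long run, and controlled the finite-horizon oracle under concentration assumptions.

Zhu and Tan [5] and Hu et al. [6] developed further learning policies against a single-arm benchmark. Their upper bounds on a policy's cost have remainders of order $\sum_i\sigma_i^2$. Our example shows that a policy can beat that benchmark by a larger order. We know of no published lower bound on the gap that grows with $K$.

The process $Z_j$ below is an offset process of the kind studied by Rakhlin and Sridharan [7]. Their exponential-moment argument for finite classes gives order $\log K$ for bounded noise, and we use it within Lemma 5. Lemma 2 rests on Welford's recursion [8] and parallels the analysis of follow-the-leader under square loss [9]. The exact constant uses two classical results, stated in Section II-B.

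## II. Problem Formulation and Preliminaries

### A. Notations

Let $K,T\ge2$. A model $\mathcal F=(f_1,\dots,f_K)$ consists of distributions with means $\mu_i$ and finite variances $\sigma_i^2$. Write $\xi_i=\sigma_i^2-\rho\mu_i$, $\Gamma_{j,i}=\mu_j-\mu_i$ and $\sigma_{\max}=\max_i\sigma_i$. Logarithms are natural.

A policy may know $\mathcal F$ and $T$ and may randomize. We require only a filtration $(\mathcal H_t)$ such that the arm $\pi(t)$ is $\mathcal H_{t-1}$-measurable, and $X_t$ is $\mathcal H_t$-measurable with conditional law $f_{\pi(t)}$ given $\mathcal H_{t-1}$. Put $\varepsilon_t=X_t-\mu_{\pi(t)}$.

Playing arm $i$ throughout costs $c_i=(T-1)\sigma_i^2-\rho T\mu_i=T\xi_i-\sigma_i^2$. The *adaptivity gap* is

$$
G=G(T;\mathcal F)=\min_ic_i-\inf_\pi\xi_\pi(T).
$$

The arm $*$ minimizing $\xi_i$ need not minimize $c_i$, but $0\le c_*-\min_ic_i\le\sigma_{\max}^2$. Since $R_\pi(T)-\widehat R_\pi(T)=c_*-\inf_{\pi'}\xi_{\pi'}(T)$, we have

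$$
G\le R_\pi(T)-\widehat R_\pi(T)\le G+\sigma_{\max}^2.\tag{2}
$$

Duplicating an arm does not change $G$. Dividing all rewards and $\rho$ by $\sigma$ divides $G$ by $\sigma^2$.

### B. Random Walks and Sidon Sets

*Kingman's inequality* [10]. Let $Y,Y_1,Y_2,\dots$ be i.i.d. with negative mean and finite variance, and let $M=\sup_{n\ge0}(Y_1+\dots+Y_n)$. Then $(Y+M)^+$ has the same law as $M$, and

$$
\mathbb EM\le\frac{\operatorname{Var}Y}{2|\mathbb EY|}.\tag{3}
$$

*The Erdős–Turán construction* [11]. A set of integers is a Sidon set if its positive differences are all distinct. The sums of its unordered pairs are then distinct as well. For an odd prime $p$, the numbers $2pk+(k^2\bmod p)$, $0\le k<p$, form a Sidon set. Choosing $K<p<2K$ and keeping the first $K$ of them gives a Sidon set of size $K$ in $[0,4K^2)$.

## III. The Known Model Case

We first express the cost of a policy through the processes

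$$
Z_j(t)=\sum_{s=1}^t\big[\varepsilon_s^2-(X_s-\mu_j)^2\big]=\sum_{s=1}^t\big[2\Gamma_{j,\pi(s)}\varepsilon_s-\Gamma_{j,\pi(s)}^2\big].
$$

Thus $Z_j(t)$ measures how much better $\mu_j$ fits the past rewards than their true means do. It stays constant while arm $j$ is played.

**Lemma 1.** *For every policy,*

$$
\xi_\pi(T)=\frac1T\sum_{t=1}^T\mathbb E\big[c_{\pi(t)}-Z_{\pi(t)}(t-1)\big].
$$

*Proof:* See Appendix A.

Our upper bounds all start from the consequence

$$
G\le\sup_\pi\frac1T\sum_{t=0}^{T-1}\mathbb E\max_jZ_j(t).\tag{4}
$$

For the lower bounds, we choose means $\mu_i\le u$ and variances

$$
\sigma_i^2=1-\frac{\rho T}{T-1}(u-\mu_i).\tag{5}
$$

All the $c_i$ then equal $T-1-\rho Tu$, so for every policy

$$
G\ge\frac1T\sum_{t=1}^T\mathbb EZ_{\pi(t)}(t-1).\tag{6}
$$

The next lemma treats the case where $\mu_j$ may be replaced by any real number.

**Lemma 2.** *Let $(m_s)$ be bounded and predictable, and let $(e_s)$ be square-integrable martingale differences. Put $Y_s=m_s+e_s$, with running averages $\overline Y_s$ and $\overline Y_0=0$. Then*

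$$
\mathbb E\sup_{x\in\mathbb R}\sum_{s=1}^t\big[2(x-m_s)e_s-(x-m_s)^2\big]=\sum_{s=1}^t\mathbb E\Big[\frac{e_s^2}s-\frac{s-1}s(m_s-\overline Y_{s-1})^2\Big].
$$

*Proof:* See Appendix A.

## IV. Model-Specific Gap

Order the arms so that $\mu_1\le\dots\le\mu_K$. Let $g_k=\mu_{k+1}-\mu_k$ and $b_k=(\mu_k+\mu_{k+1})/2$, and define

$$
\Phi(\mathcal F)=\sum_{k:\,g_k>0}g_k\max\Big\{\sum_{i\le k}\frac{\sigma_i^2}{b_k-\mu_i},\ \sum_{i>k}\frac{\sigma_i^2}{\mu_i-b_k}\Big\}.
$$

**Theorem 1.** *For every model with finite variances, every $\rho\ge0$ and every $T$,*

$$
G\le\Phi(\mathcal F)\le K(K-1)\sigma_{\max}^2\qquad\text{and}\qquad G\le\sigma_{\max}^2\log T.
$$

*Proof:* By Lemma 2, $\mathbb E\max_jZ_j(t)\le\sigma_{\max}^2\sum_{s\le t}1/s$. Substituting in (4) gives

$$
G\le\sigma_{\max}^2\sum_{s=1}^T\Big(\frac1s-\frac1T\Big)\le\sigma_{\max}^2\log T.
$$

The other bounds follow from (4) and the next lemma. ∎

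**Lemma 3.** *For every policy and every $t$, $\ \mathbb E\max_jZ_j(t)\le\Phi(\mathcal F)\le K(K-1)\sigma_{\max}^2$.*

The proof splits the arms into two groups at each midpoint $b_k$. Each arm contributes a random walk with negative drift. A supermartingale argument shows that a policy gains no more than the expected total of the walk maxima in one of the two groups. See Appendix B.

By (2), the right-hand side of (1) can thus be replaced by $\sigma_{\max}^2(1+\min\{K(K-1),\log T\})$.

## V. Model-Independent Gap

### A. Lower Bounds under Finite Variance

Fix $\rho\ge0$ and $\sigma>0$. Let $G^*(K,T)$ be the supremum of $G(T;\mathcal F)$ over $K$-armed models with $\sigma_{\max}\le\sigma$. Both model-independent bounds in Theorem 1 are sharp.

**Theorem 2.**

*(i) Let $0<\eta<1/10$ and $T\ge(1+2\rho/\sigma)^2(3/\eta)^{8K^2}$. Then*

$$
G^*(K,T)\ge(1-10\eta)K(K-1)\sigma^2.
$$

*A gap this large occurs for two-point arms with $|X-\mu_i|\le(\sigma+2\rho)(3/\eta)^{4K^2}$ under $f_i$.*

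*(ii) If $T\to\infty$ and $K^2/\log T\to\infty$, then $G^*(K,T)\ge(1-o(1))\sigma^2\log T$.*

*Proof:* Normalize $\sigma=1$ and put $u=\eta/(1+2\rho)$. Given means $\mu_i\in(0,u]$, choose the variances by (5), so that $\sigma_i^2\in[1-\eta,1]$. Let arm $i$ be a lottery that pays

$$
\mu_i+\frac{\sigma_i^2}{\mu_i}\quad\text{with probability}\quad p_i=\frac{\mu_i^2}{\mu_i^2+\sigma_i^2},
$$

and pays zero otherwise. Its mean is $\mu_i$ and its variance is $\sigma_i^2$.

A first win on arm $i$ at time $t$ moves the running average to about $1/(t\mu_i)$. This is near $\mu_j$ when $t\approx1/(\mu_i\mu_j)$, and a switch to arm $j$ is then profitable. Each pair of arms is thus useful at its own time scale. The following lemma, proved in Appendix C, adds up these gains.

**Lemma 4.** *In the lottery model, let $N\le\eta T$. Choose pairs $(i_t,j_t)$, $1\le t\le N$, with $\mu_{i_t}\le\mu_{j_t}$, and put $y_t=\mu_{i_t}\mu_{j_t}/(1-\eta)$. Suppose that, for all $t\le N$,*

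$$
ty_t\le2,\qquad t\mu_{i_t}^2\le\eta,\qquad\sum_{s=1}^N\mu_{i_s}^2\le\eta.\tag{7}
$$

*Then*

$$
G\ge(1-6\eta)\sum_{t=1}^N(2y_t-ty_t^2)-5\eta.
$$

Since $\int_0^{2/y}(2y-ty^2)\,dt=2$, a pair contributes almost $2$ if its time scale is well separated from the others. For (i), we take $\mu_i=uL^{-a_i}$ with $\{a_i\}$ a Sidon set. Distinct sums separate all $\binom K2$ time scales, and distinct differences keep the total probability of a win small. For (ii), we place the time scales densely instead. See Appendix D. ∎

**Corollary 1.** *For every $K\ge2$, $\rho\ge0$ and $\sigma>0$,*

$$
\sup_TG^*(K,T)=\lim_{T\to\infty}G^*(K,T)=K(K-1)\sigma^2.
$$

*There is an absolute constant $c>0$ such that, for all $K\ge2$ and $T\ge T_0(\rho/\sigma)$,*

$$
c\le\frac{G^*(K,T)}{\sigma^2\min\{K(K-1),\log T\}}\le1.
$$

*The ratio tends to $1$ as $T\to\infty$ if $K^2/\log T$ tends to $0$ or to $\infty$.*

*Proof:* Only the existence of $c$ needs an argument beyond Theorems 1 and 2. Take $T_0=\max\{(1+2\rho/\sigma)^4,60^{64}\}$. Apply Theorem 2(i) with $\eta=1/20$ to $\min\{K,\lfloor\sqrt{\log T/(16\log60)}\rfloor\}$ arms, and add duplicates. ∎

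The lotteries have bounded support. The constant $K(K-1)$ is therefore also optimal among the models admitted in [1], if the bound may depend only on $K$ and $\sigma_{\max}$.

### B. The Effect of the Tails

For $\alpha,\kappa>0$, consider the models with $\sigma_{\max}\le\sigma$ in which every arm satisfies

$$
\mathbb E_{f_i}\Big[(X-\mu_i)^2\log_+^\alpha\frac{|X-\mu_i|}\sigma\Big]\le\kappa\sigma^2,\tag{8}
$$

where $\log_+x=\max\{\log x,0\}$. Let $G_\alpha(K)$ be the supremum of the gap over these models and all horizons.

**Theorem 3.** *Fix $\alpha,\kappa,\sigma>0$ and $\rho\ge0$. As $K\to\infty$,*

$$
G_\alpha(K)=\begin{cases}\Theta(K^{2-2\alpha}),&0<\alpha<1,\\ \Theta(\log K),&\alpha=1,\\ (2+o(1))\,\sigma^2\log K,&\alpha>1.\end{cases}
$$

*Proof:* For the upper bounds, we split the noise into three ranges of magnitude. Lemma 3 controls the largest values and Lemma 2 the intermediate ones. The smallest are controlled by the following lemma, proved in Appendix E.

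**Lemma 5.** *Let $(e_s)$ be martingale differences with $\mathbb E[e_s^2\mid\mathcal H_{s-1}]\le1$ and $|e_s|\le2s^{1/40}$. There is an absolute constant $C$ such that, for all $\lambda,\eta\in(0,1]$, all policies and all $t$,*

$$
\mathbb E\max_j\sum_{s=1}^t\big[2\Gamma_{j,\pi(s)}e_s-(\lambda+\eta)\Gamma_{j,\pi(s)}^2\big]\le\frac2\lambda(\log K+C)+\frac C{\eta^3}.
$$

The lower bound for $\alpha<1$ uses lotteries of reduced variance. For $\alpha\ge1$, it uses a policy that tracks the running average on a grid of arms. See Appendix F. ∎

A uniform bound on any moment of order greater than two implies (8) with $\alpha=2$ and some $\kappa$. Any such bound therefore reduces $K(K-1)\sigma^2$ to at most $(2+o(1))\sigma^2\log K$.

## VI. Conclusion and Discussion

The single-arm benchmark is within $K(K-1)\sigma^2$ of the oracle at every horizon, and no smaller constant works. Our example needs a horizon exponential in $K^2$, which the bound $\sigma^2\log T$ shows to be unavoidable. Polynomial growth in $K$ ends exactly at a bounded $L^2\log L$ moment.

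These results concern the benchmark. For fixed $K$, they leave the $\log T$ and $T^{2/3}$ orders of the learning regret in [1] unchanged. We have not determined the leading constant of $G^*(K,T)$ when $K^2$ and $\log T$ are comparable, or that of $G_\alpha(K)$ for $0<\alpha\le1$.

## Appendix A: Proofs of Lemmas 1 and 2

For Lemma 1, use the identity

$$
\sum_{t=1}^T(X_t-\overline X_T)^2=\frac1T\sum_{s<t}(X_t-X_s)^2.
$$

For $s<t$, we have $\mathbb E[(X_t-X_s)^2\mid\mathcal H_{t-1}]=\sigma_{\pi(t)}^2+(X_s-\mu_{\pi(t)})^2$. Hence

$$
\mathbb E\sum_{s=1}^{t-1}(X_t-X_s)^2=\mathbb E\Big[(t-1)\sigma_{\pi(t)}^2+\sum_{s=1}^{t-1}\varepsilon_s^2-Z_{\pi(t)}(t-1)\Big].
$$

Sum over $t$ and use $\mathbb E\varepsilon_s^2=\mathbb E\sigma_{\pi(s)}^2$. Each $\mathbb E\sigma_{\pi(t)}^2$ has total coefficient $(t-1)+(T-t)=T-1$. Dividing by $T$ and subtracting $\rho\sum_t\mathbb E\mu_{\pi(t)}$ proves Lemma 1.

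For Lemma 2, the summand on the left is $e_s^2-(Y_s-x)^2$, so the supremum is attained at $x=\overline Y_t$. Welford's recursion gives

$$
\sum_{s=1}^t(Y_s-\overline Y_t)^2=\sum_{s=1}^t\frac{s-1}s(Y_s-\overline Y_{s-1})^2.
$$

The claim follows because $\mathbb E(Y_s-\overline Y_{s-1})^2=\mathbb Ee_s^2+\mathbb E(m_s-\overline Y_{s-1})^2$. ∎

## Appendix B: Proof of Lemma 3

*Step 1: splitting at the midpoints.* Define

$$
U_k(t)=\sum_{s\le t:\,\pi(s)\le k}(X_s-b_k),\qquad V_k(t)=\sum_{s\le t:\,\pi(s)>k}(b_k-X_s).
$$

We have $(x-\mu_k)^2-(x-\mu_{k+1})^2=2g_k(x-b_k)$. Telescoping from arm $\pi(s)$ to arm $j$ in each term of $Z_j$ gives

$$
Z_j(t)=\sum_{k<j}2g_kU_k(t)+\sum_{k\ge j}2g_kV_k(t)\le\sum_{k=1}^{K-1}2g_k\max\{U_k(t),V_k(t)\}.\tag{9}
$$

The right-hand side does not depend on $j$.

*Step 2: one midpoint.* Fix $k$ with $g_k>0$. With $X\sim f_i$, let $Y_i$ have the law of $X-b_k$ if $i\le k$, and of $b_k-X$ if $i>k$. Each $Y_i$ has negative mean. On a separate probability space, let $M_1,\dots,M_K$ be the all-time maxima of independent random walks with these step laws. Put

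$$
A=\sum_{i\le k}M_i,\qquad B=\sum_{i>k}M_i,\qquad\psi(x,y)=\mathbb E\max\{x+A-\mathbb EA,\ y+B-\mathbb EB\}.
$$

By Jensen's inequality, $\psi(x,y)\ge\max\{x,y\}$.

Take $Y_i$ independent of all the maxima. Then $Y_i+M_i\le(Y_i+M_i)^+$, and the latter has the law of $M_i$. It follows that

$$
\mathbb E\psi(x+Y_i,y)\le\psi(x,y)\quad(i\le k),\qquad\mathbb E\psi(x,y+Y_i)\le\psi(x,y)\quad(i>k).
$$

Thus $\psi(U_k(t),V_k(t))$ is a supermartingale under every policy. Since $A,B\ge0$,

$$
\mathbb E\max\{U_k(t),V_k(t)\}\le\psi(0,0)\le\mathbb E[A+B]-\min\{\mathbb EA,\mathbb EB\}=\max\{\mathbb EA,\mathbb EB\}.
$$

By (3), $\mathbb EM_i\le\sigma_i^2/(2|\mu_i-b_k|)$. Together with (9), this proves $\mathbb E\max_jZ_j(t)\le\Phi(\mathcal F)$.

*Step 3: summing over the midpoints.* Arms $k$ and $k+1$ are at distance $g_k/2$ from $b_k$. An arm $i<k$ is at distance at least $(g_k+g_i)/2$. An arm $i>k+1$ is at distance at least $(g_k+g_{i-1})/2$. The $k$th term of $\Phi(\mathcal F)$ is therefore at most

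$$
\sigma_{\max}^2\Big(2+\sum_{l\ne k}\frac{2g_k}{g_k+g_l}\Big).
$$

When we sum over $k$, the fractions belonging to an unordered pair $\{k,l\}\subset\{1,\dots,K-1\}$ total at most $2$. Hence

$$
\Phi(\mathcal F)\le\sigma_{\max}^2\big(2(K-1)+(K-1)(K-2)\big)=K(K-1)\sigma_{\max}^2.\qquad∎
$$

## Appendix C: Proof of Lemma 4

The policy plays $i_t$ at time $t\le N$ until it first receives a nonzero reward. If this happens at time $\theta\le N$, it plays $j_\theta$ at all later times. Otherwise we set $\theta=\infty$, and the policy stays on $i_N$ after time $N$.

Since $\mu_i\le\eta$ and $\sigma_i^2\in[1-\eta,1]$, we have $(1-\eta)\mu_i^2\le p_i\le2\mu_i^2$. By (7),

$$
\mathbb P[\theta\le N]\le2\eta,\qquad\mathbb P[\theta=t]\ge(1-2\eta)(1-\eta)\mu_{i_t}^2\quad(t\le N).\tag{10}
$$

Suppose first that $t\le\min\{\theta,N\}$. All rewards before time $t$ are zero, so

$$
Z_{\pi(t)}(t-1)=\sum_{s<t}(\mu_{i_s}^2-\mu_{i_t}^2)\ge-t\mu_{i_t}^2\ge-\eta.
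$$

The bound $-\eta$ also holds when $\theta=\infty$ and $t>N$, because $Z_{i_N}$ is constant while $i_N$ is played.

Now suppose that $t>\theta$, and write $i=i_\theta$ and $j=j_\theta$. Then

$$
\begin{aligned}
Z_{\pi(t)}(t-1)=Z_j(\theta)&=\sum_{s<\theta}(\mu_{i_s}^2-\mu_j^2)+2(\mu_j-\mu_i)\frac{\sigma_i^2}{\mu_i}-(\mu_j-\mu_i)^2\\
&\ge2(1-\eta)\frac{\mu_j}{\mu_i}-\theta\mu_j^2-2\\
&=\frac{(1-\eta)^2}{\mu_i^2}(2y_\theta-\theta y_\theta^2)-2.
\end{aligned}
$$

The first term on the last line is nonnegative by (7). When $\theta\le N$, the times $t>\theta$ make up at least a fraction $1-\eta$ of the horizon. Thus (6) and (10) give

$$
G\ge(1-\eta)^4(1-2\eta)\sum_{t=1}^N(2y_t-ty_t^2)-\eta-4\eta.
$$

Finally, $(1-\eta)^4(1-2\eta)\ge1-6\eta$. ∎

## Appendix D: Proof of Theorem 2

We keep the normalization $\sigma=1$.

*Part (i).* Let $0\le a_1<\dots<a_K<4K^2$ be a Sidon set. Put $L=3/\eta$ and $\mu_i=uL^{-a_i}$. For $j<i$, define

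$$
n_{ij}=\frac{2(1-\eta)}{\mu_i\mu_j}=2(1-\eta)u^{-2}L^{a_i+a_j}\ge L.
$$

The sums $a_i+a_j$ are distinct, so any two of the $n_{ij}$ differ by a factor of at least $L$. Let $N=\lfloor\max n_{ij}\rfloor$. At time $t\le N$, use the pair with the smallest $n_{ij}\ge t$. Then $y_t=2/n_{ij}$, so $ty_t\le2$.

The differences $a_i-a_j$ are distinct positive integers, so

$$
\sum_{j<i}n_{ij}\mu_i^2\le2\sum_{j<i}L^{-(a_i-a_j)}\le\frac2{L-1}\le\eta.
$$

The pair $(i,j)$ is used only at times $t\le n_{ij}$, so this proves the other two conditions in (7). Also, $a_i+a_j\le8K^2-3$ and $2\eta^{-3}\le L^3$, which gives $N/\eta\le(1+2\rho)^2L^{8K^2}\le T$.

A pair with $n_{ij}=n$ is used at every integer time in $(n/L,n]$. Its contribution to the sum in Lemma 4 is at least

$$
\frac4{n^2}\int_{n/L+1}^n(n-s)\,ds=2\Big(1-\frac1L-\frac1n\Big)^2\ge2\Big(1-\frac{4\eta}3\Big).
$$

There are $K(K-1)/2$ pairs, and $K(K-1)\ge2$. Therefore

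$$
G\ge(1-6\eta)\Big(1-\frac{4\eta}3\Big)K(K-1)-5\eta\ge(1-10\eta)K(K-1).
$$

Under $f_i$, we have $|X-\mu_i|\le1/\mu_i\le(1+2\rho)L^{4K^2}$, as claimed.

*Part (ii).* Fix $\eta\in(0,1/10)$ and let $r=\lceil\sqrt{(\log T)/\eta}\,\rceil$. Eventually $2r\le K$. Use lotteries with the $2r$ means

$$
ue^{-\eta ra}\quad(a=2,\dots,r+1),\qquad ue^{-\eta b}\quad(b=0,\dots,r-1),
$$

and add duplicates. We take $i_t$ from the first group and $j_t$ from the second. With $y_0=u^2/(1-\eta)\le1$, this realizes $y_t=y_0e^{-\eta n}$ for any integer $n\in[2r,r^2+2r-1]$.

Let $N=\lfloor\eta T\rfloor$. At time $t\le N$, choose $n=\max\{2r,\lceil\eta^{-1}\log(ty_0)\rceil\}$, which lies in this range. Then $ty_t\le1$, and

$$
\mu_{i_t}^2\le y_t\frac{\mu_{i_t}}{\mu_{j_t}}\le\frac{e^{-\eta r}}t.
$$

Since $(1+\log T)e^{-\eta r}\to0$, condition (7) holds for large $T$.

For $t\ge t_0=e^{2\eta r}/y_0$, we also have $ty_t\ge e^{-\eta}$. Hence

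$$
2y_t-ty_t^2=\frac{1-(1-ty_t)^2}t\ge\frac{1-\eta^2}t.
$$

The terms with $t<t_0$ are nonnegative, and $\log t_0=O(\sqrt{\log T})$. Lemma 4 yields $G\ge(1-7\eta-o(1))\log T$. Since $\eta$ is arbitrary, (ii) follows. ∎

## Appendix E: Proof of Lemma 5

Here $C$ denotes an absolute constant that may change from line to line. Let $J$ be an index attaining the maximum, and put $Q=\mathbb E\sum_{s\le t}\Gamma_{J,\pi(s)}^2<\infty$.

Divide $\{1,\dots,t\}$ into blocks $I_n=[n,2n)\cap\{1,\dots,t\}$, where $n\le t$ ranges over the powers of two. Define

$$
m_n=\frac1n\sum_{s\le n}\mu_{\pi(s)},\qquad w_n=n^{-2/5},
$$

and let $\varphi_n$ be the projection onto $[m_n-w_n,m_n+w_n]$. Note that $m_n$ is $\mathcal H_{n-1}$-measurable. For $s\in I_n$, put

$$
d_{j,s}=\varphi_n(\mu_j)-\varphi_n(\mu_{\pi(s)}).
$$

For fixed $j$, this is predictable, and $|d_{j,s}|\le\min\{|\Gamma_{j,\pi(s)}|,2w_n\}$.

Let $r_n=\mu_J-\varphi_n(\mu_J)$ and $S_n=\sum_{s\in I_n}e_s$. The difference $\Gamma_{J,\pi(s)}-d_{J,s}-r_n$ equals $\varphi_n(\mu_{\pi(s)})-\mu_{\pi(s)}$. It is bounded and predictable, so its product with $e_s$ has mean zero. The expectation in the lemma is therefore at most

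$$
\mathbb E\max_j\sum_{s\le t}\big[2d_{j,s}e_s-\lambda d_{j,s}^2\big]+2\sum_n\mathbb E[r_nS_n]-\eta Q.\tag{11}
$$

*The first term.* We have $|\lambda d_{j,s}e_s|\le5$, and $e^z\le1+z+z^2/2+C|z|^3$ for $|z|\le5$. Also, $|d_{j,s}|^3\le Cs^{-6/5}$ and $\mathbb E[|e_s|^3\mid\mathcal H_{s-1}]\le2s^{1/40}$. Hence

$$
\mathbb E\big[\exp(\lambda d_{j,s}e_s-\lambda^2d_{j,s}^2/2)\mid\mathcal H_{s-1}\big]\le\exp(Cs^{-47/40}).
$$

These exponents are summable. For each $j$, it follows that

$$
\mathbb E\exp\Big(\frac\lambda2\sum_{s\le t}\big[2d_{j,s}e_s-\lambda d_{j,s}^2\big]\Big)\le e^C.
$$

Summing over $j$ and applying Jensen's inequality bounds the first term of (11) by $(2/\lambda)(\log K+C)$.

*The remaining terms.* We have $|r_n|\le|\mu_J-m_n|$, and $r_n=0$ unless $|\mu_J-m_n|>w_n$. Thus

$$
|r_n|^{4/3}\le w_n^{-2/3}(\mu_J-m_n)^2\le\frac{w_n^{-2/3}}n\sum_{s\le n}\Gamma_{J,\pi(s)}^2.
$$

This gives $\|r_n\|_{4/3}\le Q^{3/4}n^{-11/20}$. The Azuma–Hoeffding inequality gives $\|S_n\|_4\le Cn^{21/40}$. By Hölder's inequality,

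$$
\mathbb E[r_nS_n]\le CQ^{3/4}n^{-1/40},
$$

which is summable over the powers of two. The last two terms of (11) therefore total at most $CQ^{3/4}-\eta Q\le C\eta^{-3}$. ∎

## Appendix F: Proof of Theorem 3

Normalize $\sigma=1$.

*Upper bounds.* By (8), for every $x>1$,

$$
\mathbb E\big[\varepsilon_s^2\,\mathbb I\{|\varepsilon_s|>x\}\mid\mathcal H_{s-1}\big]\le\kappa(\log x)^{-\alpha}.\tag{12}
$$

Put $D=e^{K^2}$ and $D_s=\min\{s^{1/40},D\}$. Restrict $\varepsilon_s$ to the three events

$$
\{|\varepsilon_s|\le D_s\},\qquad\{D_s<|\varepsilon_s|\le D\},\qquad\{|\varepsilon_s|>D\},
$$

and subtract the conditional mean of each part. This gives martingale differences with $\varepsilon_s=e_s^{(1)}+e_s^{(2)}+e_s^{(3)}$.

Fix $\eta\in(0,1/4]$ and let $(\beta_1,\beta_2,\beta_3)=(1-2\eta,\eta,\eta)$. Then $Z_j(t)=Z_j^{(1)}+Z_j^{(2)}+Z_j^{(3)}$, where

$$
Z_j^{(l)}=\sum_{s\le t}\big[2\Gamma_{j,\pi(s)}e_s^{(l)}-\beta_l\Gamma_{j,\pi(s)}^2\big].
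$$

For the first part, Lemma 5 with $\lambda=1-3\eta$ gives

$$
\mathbb E\max_jZ_j^{(1)}\le\frac2{1-3\eta}(\log K+C)+\frac C{\eta^3}.
$$

The second part of the noise vanishes once $\log s\ge40K^2$. Lemma 2 applied to $e_s^{(2)}/\eta$, together with (12), gives

$$
\mathbb E\max_jZ_j^{(2)}\le\frac1\eta\Big(1+\sum_{2\le s\le e^{40K^2}}\frac{40^\alpha\kappa}{s\log^\alpha s}\Big).
$$

The expression in parentheses is $O(K^{2-2\alpha})$ for $\alpha<1$, $O(\log K)$ for $\alpha=1$, and $O(1)$ for $\alpha>1$.

For the third part, the conditional law of $\mu_{\pi(s)}+e_s^{(3)}/\eta$ depends only on $\pi(s)$. These variables are therefore the rewards of another $K$-armed model, with the same means and filtration. By (12), its variances are at most $\kappa K^{-2\alpha}/\eta^2$. Lemma 3 applied to that model gives

$$
\mathbb E\max_jZ_j^{(3)}\le\frac\kappa\eta K^{2-2\alpha}.
$$

Add the three bounds and use (4). For $\alpha\le1$, take $\eta=1/4$. For $\alpha>1$, let $K\to\infty$ and then $\eta\to0$.

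*Lower bound for $\alpha<1$.* Put $C_0=4\log60+\log(1+2\rho)$. Apply Theorem 2(i) with $\eta=1/20$ and variance bound

$$
v=\min\{1,\kappa\}\,(C_0K^2)^{-\alpha}\le1.
$$

The resulting arms satisfy $\log_+|X-\mu_i|\le C_0K^2$, and hence (8). Their gap is at least $K(K-1)v/2$, which has order $K^{2-2\alpha}$.

*Lower bound for $\alpha\ge1$.* Let $M=\lceil K/2\rceil$. Choose an integer $n_0$, and put $h=n_0^{-1/2}$, $u=h\log M$ and $n=n_0M^2$. Take $n_0$ so large that $4\rho u\le1/K$.

Use the $2M-1\le K$ means $\pm h\log(M/k)$, $1\le k\le M$. The variances given by (5) lie in $[1-1/K,1]$. Let arm $i$ pay $\mu_i\pm\sigma_i$ with equal probabilities. The left-hand side of (8) is then zero.

Define the map that rounds toward zero on this grid:

$$
q(x)=\operatorname{sgn}(x)\,h\log\frac M{\lceil Me^{-|x|/h}\rceil}.
$$

Since $0\le\log(\lceil y\rceil/y)\le1/y$ for $y>0$,

$$
|q(x)|\le|x|,\qquad|x-q(x)|\le\frac hMe^{|x|/h}.\tag{13}
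$$

The policy plays the arm of mean zero up to time $n_0$. At times $n_0<t\le n+1$, it plays the arm of mean $q(\overline X_{t-1})$. Afterwards it stays on $J=\pi(n+1)$.

For $n_0<t\le n$, (13) gives $\overline X_t=z_t+\varepsilon_t/t$, with $z_t$ predictable and $|z_t|\le|\overline X_{t-1}|$. By symmetry of the noise, for every real $\lambda$,

$$
\mathbb E\cosh(\lambda\overline X_t)\le e^{\lambda^2/(2t^2)}\,\mathbb E\cosh(\lambda\overline X_{t-1}).
$$

Also, $\mathbb E\cosh(\lambda\overline X_{n_0})\le e^{\lambda^2/(2n_0)}$. Hence $\mathbb E\cosh(\lambda\overline X_t)\le e^{\lambda^2/n_0}$ for $n_0\le t\le n$. Taking $\lambda=2/h$ and using (13), we obtain

$$
\mathbb E\big(\overline X_t-q(\overline X_t)\big)^2\le\frac{2e^4}n\qquad(n_0\le t\le n).\tag{14}
$$

Let $W_t$ be the supremum in Lemma 2 with $m_s=\mu_{\pi(s)}$ and $e_s=\varepsilon_s$. Then $W_{n_0}\ge0$ and $Z_J(n)=W_n-n(\overline X_n-\mu_J)^2$. Lemma 2 and (14) give

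$$
\mathbb EZ_J(n)\ge\Big(1-\frac1K\Big)\sum_{t=n_0+1}^n\frac1t-4e^4\ge2\log K-C,
$$

with $C$ absolute.

In (6), every term with $t>n$ equals $\mathbb EZ_J(n)$. The first $n$ terms are bounded uniformly in $T$. Letting $T\to\infty$ gives $G_\alpha(K)\ge2\log K-C$. ∎
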